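# A Margin-Free Bound on Task Confusion in Class-Incremental Learning: Cross-Task Features Are Worth One Class per Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax head trained within tasks learns only the directions that separate classes of the same task. The part of the Mahalanobis margin between task centroids that lies outside these directions is hidden from it, and no recalibration of the logits restores that part. We ask what the hidden margin is worth when $N=TC$ classes are dealt into $T$ tasks at random. For Gaussian classes with shared covariance, the worst-case expected loss in cross-entropy is
$$(1+o(1))\,\frac{T-1}{N}\log N$$
as $N\to\infty$, uniformly in $T,C\ge2$. This is one class's share of the label entropy for each task after the first. The upper bound has no margin, spread or dimension condition. The matching lower bound holds for every class order, so random order is asymptotically minimax among all curricula. For classification error, separation attenuates task confusion exponentially only down to a worst-case floor of order $1/C$. In contrast, the clustered orders covered by known margin bounds can hide the task identity completely.

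## 1 Introduction

In class-incremental learning (class-IL), a discriminative learner compares classes only within a task. It may therefore confuse tasks even when it forgets nothing [Khademi Nori and Kim, 2024]. Khademi Nori and Wang [2026a] bound this task confusion (TC) for prototype heads by an exponential in $\gamma_{\min}$, the least squared Mahalanobis distance between task centroids. Their bound requires each task to cluster tightly around its centroid, which is their Condition (S′).

Their slope experiments occupy a different regime. They use softmax heads trained within tasks, their class orders are random, and they report that (S′) fails. Such a head is built from the spread *within* tasks, so it need not see the margin *between* tasks at all.

**This paper.** We ask how much of the margin within-task training hides, and what that part is worth under a random class order. We measure its worth by the excess cross-entropy $\Delta$ that remains after the best possible post-processing of all the logits.

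At most $T-1$ discriminant directions are hidden. This count alone does not control $\Delta$, because the hidden directions depend on the class means and can carry the whole task identity. We prove that, nevertheless,
$$\sup_{\text{class means}}\ \mathbb E_{\text{order}}\,\Delta=(1+o(1))\,\frac{T-1}{N}\log N. \tag{1}$$

**Contributions and findings.** **(1)** The sharp law (1), with an explicit bound at every size (Theorem 3.4). **(2)** Asymptotic optimality of random order, even against curricula that know the class means (Corollary 3.5). **(3)** A worst-case error floor of order $1/C$ that persists at arbitrarily large margins (Theorem 4.1). **(4)** A proof that at most one partition satisfies (S′), and that this partition can be the worst possible for within-task training (Proposition 4.2).

**Related work.** Soutif-Cormerais et al. [2021] distinguish intra-task from cross-task features. They measure the value of the latter by training with within-task losses and then refitting the classifier. Our $\Delta$ is the linear population version of their experiment. Kim et al. [2022] decompose class-IL into within-task prediction and task prediction.

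The closest theory is Khademi Nori and Wang [2026b]. They compute the within-task softmax head and show that its raw argmax can fail at any margin. They also give an exponential bound under a separation condition, and repair the head using the additional statistics $\Sigma^{-1}\mu^{(t)}$. Both of their counterexamples have $\Delta=0$: the information is present but misread. Our lower bounds apply to every function of the logits, and our upper bounds need no separation.

The proof uses the I-MMSE identity [Guo et al., 2005], which Chen et al. [2012] brought to the design of discriminant projections. It also uses the trace identity behind Foster's theorem [Foster, 1949], in the leave-one-out manner of Cohen et al. [2015].

## 2 Preliminaries

The label $Y$ is uniform on $\mathcal Y=\{1,\dots,N\}$, where $N=TC$ and $T,C\ge2$. An *order* is a map $t:\mathcal Y\to\{1,\dots,T\}$ that assigns $C$ classes to each task. A *random order* is uniform among these maps. Logarithms are natural.

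**Assumption 2.1** (Gaussian features). Given $Y=k$, the frozen feature vector $X\in\mathbb R^p$ has law $\mathcal N(\mu_k,\Sigma)$. The means are distinct and $\Sigma\succ0$.

This assumption holds throughout. The dimension $p$ is arbitrary.

**The within-task head.** Write $\mu^{(i)}$ for the centroid of task $i$. In the population limit with vanishing weight decay, within-task softmax training gives the weights
$$w_k=\Sigma^{-1}(\mu_k-\mu^{(t(k))})$$
[Khademi Nori and Wang, 2026b, Thm. 3.3]. Up to constants, its logits are $Z=WX$, where $W$ has rows $w_k^\top$. Every linear minimiser of the within-task cross-entropy has the same within-task logit differences, and these determine $Z$.

The best readout of $Z$ has a closed form. Given $Y=k$, the law of $Z$ is $\mathcal N(W\mu_k,\Gamma)$ with $\Gamma_{kl}=w_k^\top(\mu_l-\mu^{(t(l))})$. Hence
$$\mathbb P(Y=k\mid Z)\ \propto\ \exp\big(-\tfrac12(Z-W\mu_k)^\top\Gamma^{+}(Z-W\mu_k)\big). \tag{2}$$
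This uses only the trained weights and the class means. It needs no exemplars and no feature covariance.

From now on we whiten, so that $\Sigma=I$.

| Symbol | Meaning |
|---|---|
| $D_{kl}$ | $\lVert\mu_k-\mu_l\rVert^2$, with minimum $D_{\min}$ over $k\ne l$ |
| $\gamma_{ij}$ | $\lVert\mu^{(i)}-\mu^{(j)}\rVert^2$, with minimum $\gamma_{\min}$ over $i\ne j$ |
| $\rho_i$ | Radius of task $i$ about its centroid |
| (S′) | $\rho_i+\rho_j\le\frac14\sqrt{\gamma_{ij}}$ for all $i\ne j$ |
| $v(A)$ | $\frac1{m-1}\min_z\sum_{k\in A}\lVert\mu_k-z\rVert^2$, for a set $A$ of $m$ classes |

## 3 The Hidden Margin and the One-Class-per-Task Theorem

**Intra-task and cross-task features.** Let $Q$ be the orthogonal projection onto
$$\operatorname{span}\{\mu_k-\mu_l:\ t(k)=t(l)\},$$
and put $Q^\perp=I-Q$. The logits $Z$ and the intra-task features $QX$ determine each other. We call $Q^\perp X$ the cross-task features. A superscript $\perp$ on a geometric quantity means that each $\mu_k$ is replaced by $Q^\perp\mu_k$.

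**Definition 3.1** (Hidden margin). The hidden margin of tasks $i,j$ is $\gamma^\perp_{ij}=\|Q^\perp(\mu^{(i)}-\mu^{(j)})\|^2$.

The vector $Q^\perp\mu_k$ depends only on the task of $k$. Thus $D^\perp_{kl}=\gamma^\perp_{t(k)t(l)}$, and the logits retain the squared separation $D_{kl}-\gamma^\perp_{t(k)t(l)}$.

**Definition 3.2** (Residual TC gap). The residual TC gap is
$$\Delta=H(Y\mid QX)-H(Y\mid X).$$

This is the least excess cross-entropy, relative to joint training, of any predictor based on the logits. The readout (2) attains it. Since $\Delta=I(t(Y);Q^\perp X\mid QX)$, we have $0\le\Delta\le\log T$.

**A common truncation level.** The following geometric estimate is proved in §A.1.

**Lemma 3.3** (Truncation lemma). *Let $J\ge m\ge2$. Let $A_1,\dots,A_J$ be fixed disjoint sets of $m$ classes, with $v_j=v(A_j)$ non-decreasing. Under a random order, there is a random variable $\Xi\in[0,\infty]$ with the following properties.*

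*(i) For every fixed set $A$ of $m$ classes,*
$$(m-1)\,\mathbb E\,v^\perp(A)\le\mathbb E\min_z\sum_{k\in A}\min\{\|\mu_k-z\|^2,\Xi\}.$$

*(ii) $(m-1)\sum_{j>m}\mathbb E\min\{1,\Xi/v_j\}\le T-1$.*

*(iii) If $m=2$, then $\mathbb P(v^\perp(A)>x)\le2\,\mathbb E\min\{1,\Xi/x\}$ for every pair $A$ and every $x>0$.*

**Reading the lemma.** On average, a random order hides no more than the geometry below the scale $\Xi$. By (ii), that scale reaches only about $T-1$ degrees of freedom. Pairs use one degree of freedom per two classes, so the sharp constant requires large groups.

**Theorem 3.4** (One class per task). *There is an absolute constant $c$ such that the following hold for all $T,C\ge2$.*

*(a) For every dimension and every choice of means, a random order satisfies*
$$\mathbb E\Delta\le\frac{10(T+1)}N\log N \tag{3}$$
*and*
$$\mathbb E\Delta\le\frac{T-1}N\Big(\log N+c(\log N)^{4/5}\Big). \tag{4}$$

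*(b) There are means for which every order satisfies*
$$\Delta\ge\frac{T-1}N\Big(\log N-c(\log N)^{3/4}\Big).$$

The main difficulty is that the order determines both which directions are hidden and which classes the logits confuse. The proof (§§A.2–A.6) removes the second dependence by comparing the logits with a noisier copy of the full feature vector.

Since a minimum over orders is at most their average, we obtain the following.

**Corollary 3.5** (Random order is asymptotically minimax). *As $N\to\infty$, uniformly in $T,C\ge2$, both $\sup_\mu\mathbb E_t\Delta$ and $\sup_\mu\min_t\Delta$ equal $(1+o(1))(T-1)(\log N)/N$.*

*Remark 3.6* (Linear logits are not enough). Draw $\omega$ from the symmetric Dirichlet$(\alpha)$ law on $N$ coordinates, draw $Y$ from $\omega$, and set $X=\log\omega$. A linear softmax is then exact. However, the within-task proportions of a Dirichlet vector are independent of its task masses, so $Z$ is independent of $t(Y)$. As $\alpha\to0$, $H(Y\mid X)\to0$ and $\Delta\to\log T$ for every order. Assumption 2.1 therefore cannot be replaced by correctness of the linear model.

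## 4 Classification Error and the Role of the Margin

Let $\mathrm{err}(\mu)$ be the Bayes error given $X$. Let $\mathrm{err}_Z(\mu)$ be the Bayes error given the logits. The proofs for this section are in Appendix B.

**Theorem 4.1** (Exponential attenuation down to a floor).

*(a) For all means and all $\eta\in(0,1)$, a random order satisfies*
$$\mathbb E\,\mathrm{err}_Z(\mu)\le\mathrm{err}\big(\sqrt{1-\eta}\,\mu\big)+\frac{120}{\eta C}\le Ne^{-(1-\eta)D_{\min}/8}+\frac{120}{\eta C}.$$

*(b) For each $T,C$ there is a family of means with $D_{\min}\to\infty$ such that, for every order, $\gamma_{\min}\to\infty$ and*
$$\liminf\mathrm{err}_Z\ge\frac{T-1}N\ge\frac1{2C}.$$

The upper bounds need the order to be random, even under (S′).

**Proposition 4.2** (Clustered orders). *For given means, at most one partition into tasks satisfies (S′). For each $T,C$ there is a family of means with an order satisfying (S′) such that $\gamma_{\min}\to\infty$ and $\mathrm{err}\to0$, while $\Delta\to\log T$ and $\mathrm{err}_Z\ge1-1/T$.*

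This is consistent with the exponential bound for prototype heads, because those heads also read $Q^\perp X$.

## 5 Limitations and Conclusion

**Limitations.** The results concern population linear heads, equal priors and Gaussian classes with shared covariance. We report no experiments. The constants $10$, $120$ and $c$ are not optimised, and the upper bounds are not numerically informative at $C=10$. The leading constant is sharp for cross-entropy, while the error floor is determined only up to a constant factor.

**Conclusion.** A large margin between task centroids does not protect within-task training, because all of it may be hidden. A random class order does protect it. Whatever the class means, the cross-task features are then worth at most about one class per task, and no curriculum improves this worst case to first order.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.3 (Truncation Lemma)

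Let the columns of $U\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For an ordered $m$-set $A$, define
$$M_A=U^\top(\mu_k^\top)_{k\in A}\in\mathbb R^{(m-1)\times p},\qquad B_A=U^\top(e_{t(k)}^\top)_{k\in A}\in\mathbb R^{(m-1)\times T}.$$
Then $\|M_A\|_F^2=(m-1)v(A)$, $\|M_AQ^\perp\|_F^2=(m-1)v^\perp(A)$, and $B_A\mathbf 1=0$.

If $\mathsf P$ is a uniform $m\times m$ permutation matrix, then $O=U^\top\mathsf PU$ is orthogonal and $U^\top\mathsf P=OU^\top$. For symmetric $G$,
$$\mathbb EO=0,\qquad\mathbb E[O^\top GO]=\frac{\operatorname{tr}G}{m-1}I. \tag{5}$$
The second identity holds because $\mathbb E[\mathsf P^\top UGU^\top\mathsf P]$ is invariant under permutations, annihilates $\mathbf 1$, and has trace $\operatorname{tr}G$.

**Step 1: A network on the tasks.** The set $A$ meets at most $m$ of the given groups. List the first $J-m$ groups it avoids as $A'_{m+1},\dots,A'_J$. Then $v(A'_j)\le v_j$. For $y\in\mathbb R^{m-1}$, define
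$$R(y)=\min\Big\{\sum_{j>m}v_j\|y_j\|^2:\ \sum_{j>m}B_{A'_j}^\top y_j=B_A^\top y\Big\}.$$
This is a positive semidefinite quadratic form on a subspace, and equals $+\infty$ off that subspace. So it has an orthonormal eigenbasis $f_i$ with eigenvalues $r_i\in[0,\infty]$.

Let $\varrho$ be a uniformly chosen eigenvalue. The task labels are exchangeable, so the law of $R$ does not depend on which disjoint sets are used. In particular, the law of $\varrho$ does not depend on $A$.

Take an independent $\zeta>0$ with $\mathbb P(\zeta>x)=(1+x)^{-2}$, and set $\Xi=\varrho\zeta$. Integrating the tail gives
$$\mathbb E[\min\{s,\Xi\}\mid\varrho]=\frac{s\varrho}{s+\varrho}, \tag{6}$$
with the limiting values at $0$ and $\infty$.

**Step 2: Symmetrisation.** Let $\pi$ permute each of $A,A'_{m+1},\dots,A'_J$ uniformly, independently of each other and of $t$. Let $O,O_{m+1},\dots,O_J$ be the associated orthogonal matrices. The order $t'=t\circ\pi$ is again uniform.

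In this step and the next, $Q^\perp$ refers to $t'$, while the matrices $B$ refer to $t$. Let row $i$ of $\Theta$ be the common value of $Q^\perp\mu_k$ on task $i$ of $t'$. Then
$$O^\top M_AQ^\perp=B_A\Theta,\qquad O_j^\top M_{A'_j}Q^\perp=B_{A'_j}\Theta.$$

Suppose that $F$ and $F_j$ depend only on $(t,O)$ and satisfy $\sum_jF_jB_{A'_j}=(I-F)B_A$. Then
$$O^\top M_AQ^\perp=\Big(FO^\top M_A+\sum_jF_jO_j^\top M_{A'_j}\Big)Q^\perp.$$
Dropping the last projection can only increase the Frobenius norm. Averaging over the $O_j$ with (5) removes the cross terms and gives
$$\mathbb E\big[\|M_AQ^\perp\|_F^2\mid t,O\big]\le\|FO^\top M_A\|_F^2+\sum_jv_j\|F_j\|_F^2.$$
With the $F_j$ chosen optimally row by row, the last sum equals the sum of $R$ over the rows of $I-F$.

For $\varepsilon>0$, put
$$K_1=(O^\top M_AM_A^\top O+\varepsilon I)^{-1},\qquad K_2=\sum_i\frac{f_if_i^\top}{r_i+\varepsilon},\qquad F=(K_1+K_2)^{-1}K_1.$$
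We have $I-F=(K_1+K_2)^{-1}K_2$ and $R(K_2x)\le x^\top K_2x$. The two terms above are therefore at most $\operatorname{tr}[K_1(K_1+K_2)^{-2}]$ and $\operatorname{tr}[K_2(K_1+K_2)^{-2}]$. Hence
$$\mathbb E\big[\|M_AQ^\perp\|_F^2\mid t,O\big]\le\operatorname{tr}(K_1+K_2)^{-1}. \tag{7}$$
The matrix on the right is a parallel sum in the sense of Anderson and Duffin [1969].

**Step 3: Parts (i) and (iii).** The Golden–Thompson inequality states that $\operatorname{tr}e^{G+G'}\le\operatorname{tr}(e^Ge^{G'})$ for symmetric $G,G'$. Thus
$$\operatorname{tr}(K_1+K_2)^{-1}=\int_0^\infty\operatorname{tr}e^{-s(K_1+K_2)}\,ds\le\int_0^\infty\operatorname{tr}\big(e^{-sK_1}e^{-sK_2}\big)\,ds.$$
By (5), the average of $e^{-sK_1}$ over $O$ is a scalar matrix. Let $\lambda_i$ be the eigenvalues of $G=M_AM_A^\top$. Integrate over $s$, let $\varepsilon\to0$, and use (6) to obtain
$$(m-1)\,\mathbb Ev^\perp(A)\le\mathbb E\sum_i\frac{\lambda_i\varrho}{\lambda_i+\varrho}=\mathbb E\sum_i\min\{\lambda_i,\Xi\}.$$

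Now fix $z$ and a value of $\Xi$. Split $M_A=U^\top((\mu_k-z)^\top)_{k\in A}$ as $M'+M''$, where $M''$ collects the classes with $\|\mu_k-z\|^2>\Xi$. The rank of $M''$ is at most the number of those classes. If $\Pi$ projects onto its column space, then
$$\sum_i\min\{\lambda_i,\Xi\}\le\Xi\operatorname{tr}\Pi+\operatorname{tr}[(I-\Pi)G]\le\Xi\operatorname{tr}\Pi+\|M'\|_F^2\le\sum_{k\in A}\min\{\|\mu_k-z\|^2,\Xi\}.$$
This proves (i).

For $m=2$, (7) bounds the conditional mean of $v^\perp(A)$ by $\varrho$. Markov's inequality gives
$$\mathbb P(v^\perp(A)>x)\le\mathbb E\min\{1,\varrho/x\}\le2\,\mathbb E\frac{\varrho}{\varrho+x}.$$
With (6), this proves (iii).

**Step 4: Part (ii).** For a form $R$ as above and any orthonormal basis $(x_i)$, set
$$\psi(R,v)=\sum_i\frac{r_i}{r_i+v}=\sum_i\min_y\{\|x_i-y\|^2+R(y)/v\}.$$
This quantity is non-decreasing in $R$.

Build $R$ with test set $A_1$ and network $A_{m+1},\dots,A_J$. For $j>m$, build $R_j$ with test set $A_j$ and the same network with $A_j$ removed. Removing $A_j$ from the network of $R$ increases $R$. By exchangeability, the resulting form has the law of $R_j$. Therefore
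$$(m-1)\,\mathbb E\min\{1,\Xi/v_j\}=\mathbb E\psi(R,v_j)\le\mathbb E\psi(R_j,v_j).$$

Stack the blocks $B_{A_j}/\sqrt{v_j}$, for $j>m$, into a matrix $\mathbf B$. If $x$ is placed in block $j$, its squared distance from $\ker\mathbf B^\top$ is $\min_y\{\|x-y\|^2+R_j(y)/v_j\}$. Hence $\psi(R_j,v_j)$ is the trace of the $j$th diagonal block of the projection onto the range of $\mathbf B$. These traces sum to $\operatorname{rank}\mathbf B$. Since $\mathbf B\mathbf 1=0$, the rank is at most $T-1$. ∎

### A.2 Greedy Groups and the Pair Bound

Given $m$, repeatedly remove an $m$-set of least variance $v$ from the remaining classes. This gives groups $A_1,\dots,A_J$ with $J=\lfloor N/m\rfloor$ and non-decreasing $v_j$. Put $u_k=v_j$ for $k\in A_j$, and $u_k=\infty$ for leftover classes.

Any $m$-set is still available at the moment its first member is removed. Hence
$$v(A)\ge\min_{k\in A}u_k. \tag{8}$$
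It follows that, for every point $z$ and every $x>0$,
$$\#\{k:\ u_k\ge x,\ \|\mu_k-z\|^2<(1-1/m)x\}<m. \tag{9}$$

We also use a comparison principle for finite lists of positive numbers. If $\#\{k:a_k\le x\}\le\kappa\,\#\{i:a'_i\le x\}$ for all $x$, then $\sum_kf(a_k)\le\kappa\sum_if(a'_i)$ for every non-increasing $f\ge0$. This follows by integrating over the level sets of $f$. The same holds if the counts use strict inequalities.

**Lemma A.1** (Pairs). *Let $\delta_k=\min_{l\ne k}D_{kl}$. There is a non-increasing $g:(0,\infty)\to[0,1]$, with $g(x/a)\le ag(x)$ for $a\ge1$, such that for $k\ne l$,*
$$\mathbb ED^\perp_{kl}\le g(D_{kl})D_{kl},\qquad\mathbb P(D^\perp_{kl}>x)\le2g(x),\qquad\sum_kg(\delta_k)\le10(T+1).$$

*Proof.* Apply Lemma 3.3 to the greedy pairs and set $g(x)=\mathbb E\min\{1,2\Xi/x\}$. A pair has variance $D_{kl}/2$. Taking $z$ to be the midpoint or an endpoint in (i) gives the first inequality. Part (iii) gives the second. Part (ii) gives $\sum_jg(2v_j)\le T+1$.

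Suppose $\delta_k\le x$ and $2u_k>4x$. By (8), a nearest neighbour $l$ of $k$ has $2u_l\le x$. Two such classes $k$ cannot share $l$, since their squared distance would be at most $4x$, contradicting (8). Hence
$$\#\{\delta_k\le x\}\le\#\{2u_k\le4x\}+\#\{2u_k\le x\}.$$
By comparison, $\sum_kg(\delta_k)\le2\sum_j[g(v_j/2)+g(2v_j)]\le10(T+1)$. ∎

### A.3 A Posterior That Does Not Depend on the Order

For $\theta\in[0,1]$, let $X_\theta=\sqrt\theta\,\mu_Y+\xi$ with $\xi\sim\mathcal N(0,I)$. Let $q_k=\mathbb P(Y=k\mid X_\theta)$. This posterior is independent of the order. Put $\ell=\log N$ and
$$s_k=\Big\|\mu_k-\sum_lq_l\mu_l\Big\|^2,\qquad\sigma(S)=\min_z\sum_{k\in S}q_k\|\mu_k-z\|^2=\frac1{q(S)}\sum_{\{k,l\}\subseteq S}q_kq_lD_{kl},$$
with $\sigma(\emptyset)=0$.

We use repeatedly that $\mathbb E[q_kf(X_\theta)]=\mathbb E[f(X_\theta)\mid Y=k]/N$. Given $Y=k$,
$$\Lambda_l:=q_l/q_k=\exp\big(\sqrt\theta\,\langle\xi,\mu_l-\mu_k\rangle-\theta D_{kl}/2\big). \tag{10}$$

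**Lemma A.2.** *For every fixed order, class $k$ and set $S$:*

*(i) $\frac12\mathbb E\sigma^\perp(\mathcal Y)\big|_{\theta=1}\le\Delta\le\frac12\int_0^1\mathbb E\sigma^\perp(\mathcal Y)\,d\theta$;*

*(ii) $\frac12\int_0^1\mathbb E\sigma(S)\,d\theta\le|S|\log|S|/N$;*

*(iii) $\frac12\int_0^1\mathbb E[q_ks_k]\,d\theta\le\ell/N$.*

*Proof.* The I-MMSE identity [Guo et al., 2005] states that, for a square-integrable vector $V$ independent of $\xi$,
$$I(V;V+\xi)=\tfrac12\int_0^1\mathrm{mmse}(V\mid\sqrt\theta\,V+\xi)\,d\theta.$$
Applied conditionally on $QX$, it gives
$$\Delta=\tfrac12\int_0^1\mathrm{mmse}\big(Q^\perp\mu_Y\ \big|\ QX,\ Q^\perp X_\theta\big)\,d\theta.$$
By scaling and adding independent noise, the pair $(QX,Q^\perp X_\theta)$ can be simulated from $X$. In the same way, $X_\theta$ can be simulated from this pair. Degrading an observation cannot decrease the mmse, and $\mathrm{mmse}(Q^\perp\mu_Y\mid X_\theta)=\mathbb E\sigma^\perp(\mathcal Y)$. This proves (i).

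By the same identity, the left side of (ii) equals $\frac{|S|}NI(Y;X\mid Y\in S)$, which proves (ii).

Part (iii) is a case of the identity of Verdú [2010], and we verify it directly. Let $G(\theta)=\mathbb E\log\sum_l\Lambda_l$. Gaussian integration by parts gives
$$G'(\theta)=\tfrac12\,\mathbb E\Big[\sigma(\mathcal Y)-\sum_lq_lD_{kl}\ \Big|\ Y=k\Big]=-\tfrac12\,\mathbb E[s_k\mid Y=k].$$
Now use $G(0)=\ell$ and $G(1)\ge0$. ∎

### A.4 Proof of the Explicit Bound (3)

Let $S_x=\{k:g(\delta_k)>x\}$. Averaging over the order with Lemma A.1 gives
$$\mathbb E_t\sigma^\perp(\mathcal Y)\le\sum_{k<l}q_kq_lD_{kl}\min\{g(\delta_k),g(\delta_l)\}=\int_0^1q(S_x)\,\sigma(S_x)\,dx.$$
By Lemma A.2(i) and (ii),
$$\mathbb E\Delta\le\frac\ell N\int_0^1|S_x|\,dx=\frac\ell N\sum_kg(\delta_k)\le\frac{10(T+1)\ell}N.\qquad∎$$

### A.5 Proof of the Sharp Bound (4)

**Proof outline.** Classes with few competitors in the posterior have little information left to gain, and the pair bound suffices for them. The remaining classes can be sampled in large groups, where Lemma 3.3 loses only a factor $1+o(1)$.

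Set $m=\lceil\ell^{1/5}\rceil$ and $n=m^4$. By (3), we may assume that $N$ exceeds an absolute constant. We may therefore assume
$$m\ge4,\qquad N\ge n,\qquad m\big(m\log(16\ell)+1\big)\le m^3/2.$$
Let $A_j,v_j,u_k$ be the greedy quantities for this $m$. Let $\Xi$ be given by Lemma 3.3, taken independent of $X_\theta$. The function $g$ remains that of Lemma A.1. All implied constants are absolute.

**Step 1: Heavy classes.** Define
$$\Phi_k=\sum_l\min\{1,q_l/q_k\}\le1/q_k.$$
Call $k$ *heavy* if $\Phi_k\le n$, and *light* otherwise. Let $L$ be the set of light classes. Each light class has $q_k<1/n$, and is less probable than every heavy class. Put
$$\mathcal H=\sum_{k\text{ heavy}}\ \sum_{l:\,q_l\le q_k}q_kq_lD^\perp_{kl}.$$
This sum includes every pair with a heavy member, so $\sigma^\perp(\mathcal Y)\le\mathcal H+q(L)\sigma^\perp(L)$.

For each heavy $k$ we have $\sigma^\perp(L)\le\sum_{l\in L}q_lD^\perp_{kl}$. Multiplying by $q_k$ and summing gives $(1-q(L))\sigma^\perp(L)\le\mathcal H$. With $\mathcal E=\{q(L)\ge1/2\}$, it follows that
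$$\sigma^\perp(\mathcal Y)\le2\mathcal H+\mathbf 1_{\mathcal E}\,\sigma^\perp(L). \tag{11}$$

To bound $\mathcal H$, condition on $Y=k$ and hold $\xi$ fixed as $\theta$ varies. By (10), $\Lambda_l\le1$ implies $d\Lambda_l/d\theta\le-D_{kl}\Lambda_l/4$. Thus $\Phi_k$ is non-increasing. Since $q_l\le\Lambda_l/\Phi_k$, for almost every $\theta$ we have
$$\sum_{l:\,q_l\le q_k}q_lD_{kl}\le-4\,\frac{d}{d\theta}\log\Phi_k.$$
While $k$ is heavy, $\Phi_k$ lies in $[1,n]$. The integral of the left side over those times is therefore at most $4\log n$. Using $\mathbb ED^\perp_{kl}\le g(\delta_k)D_{kl}$, we obtain
$$N\int_0^1\mathbb E\mathcal H\,d\theta\le40(T+1)\log n. \tag{12}$$

**Step 2: A scale for each class.** Let $b_k$ be the $n$th smallest of $D_{k1},\dots,D_{kN}$, and set $h_k=\min\{u_k,2b_k\}\in(0,\infty)$. We claim that, for all $x>0$,
$$\#\{h_k<x\}\le(1+1/m)\,\#\{u_k<x\}. \tag{13}$$

Consider the classes with $h_k<x\le u_k$. Each has at least $n$ classes at squared distance below $x/2$. By (9), at least $n-m$ of those neighbours have $u_l<x$. Again by (9), any class is such a neighbour of fewer than $m$ of the classes under consideration. Double counting proves (13), since $m/(n-m)\le1/m$.

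Fewer than $n$ classes have $D_{kl}<b_k$. If $k$ is light, the other classes therefore contribute more than $1$ to $\Phi_k$. Moreover, $\mathbb E\min\{1,\Lambda_l\}\le\mathbb E\sqrt{\Lambda_l}=e^{-\theta D_{kl}/8}$. Markov's inequality gives
$$\mathbb P(k\in L\mid Y=k)\le Ne^{-\theta h_k/16}. \tag{14}$$

Finally, let $v_*=v_{m^2}$. For $v\in[0,\infty]$, define
$$\bar v=\max\{v,v_*\},\qquad S_v=\{k:h_k<\bar v\}.$$

**Step 3: Sampling the light classes.** Fix an observation in $\mathcal E$. Draw $m$ classes independently from $q$ conditioned on $L$. Every atom of this law is at most $2/n$. Given that two specified draws differ, the probability of any collision is at most $m^2/n$.

The scatter $(m-1)v^\perp$ of a sample equals $1/m$ times the sum of $D^\perp$ over its pairs. Its expectation over the draws, restricted to the event of no collision, is therefore at least
$$(m-1)(1-m^2/n)\,\sigma^\perp(L)/q(L).$$

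Apply Lemma 3.3(i) to each sample without collisions. Choose $z$ to attain $\sigma(S_\Xi)$. Bound each term by $\|\mu_k-z\|^2$ on $S_\Xi$, and by $\Xi$ elsewhere. Averaging over the draws gives
$$\mathbb E_t\sigma^\perp(L)\le\big(1+O(1/m)\big)\,\mathbb E_\Xi\big[\sigma(S_\Xi)+\Xi\,q(L\setminus S_\Xi)\big].$$
When $\Xi=\infty$, the set $S_\Xi$ is all of $\mathcal Y$ and the last term is zero.

Define
$$\mathcal C(v)=\frac N2\int_0^1\mathbb E\big[\sigma(S_v)+v\,\mathbf 1_{\mathcal E}\,q(L\setminus S_v)\big]\,d\theta.$$
Lemma A.2(i), (11) and (12) now give
$$N\,\mathbb E\Delta\le40(T+1)\log n+\big(1+O(1/m)\big)\,\mathbb E\,\mathcal C(\Xi). \tag{15}$$

**Step 4: How long a class stays light.** Fix a finite $v$ and write $S=S_v$. Call $k\in L\setminus S$ *exceptional* if
$$1<\theta h_k\le16\ell\qquad\text{and}\qquad s_k<(1-2/m)h_k.$$
The permitted values of $h_k$ are covered by at most $m\log(16\ell)+1$ intervals $[x,e^{1/m}x)$. An exceptional class in such an interval has $u_k\ge x$ and $s_k<(1-1/m)x$. By (9), applied at the posterior mean, each interval contains fewer than $m$ exceptional classes.

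Their total posterior mass is thus at most $m^3/(2n)=1/(2m)$. On $\mathcal E$, this is at most $[q(L\setminus S)+q(S)]/m$. Exceptional classes exist only when $\theta\le16\ell/\bar v$. Accounting separately for the non-exceptional classes, we get
$$\Big(1-\frac1m\Big)\mathbf 1_{\mathcal E}\,q(L\setminus S)\le\sum_{k\notin S}q_k\Big[\mathbf 1_{\{\theta h_k\le1\}}+\mathbf 1_{\{\theta h_k>16\ell,\ k\in L\}}+\frac{s_k}{(1-2/m)h_k}\Big]+\frac{q(S)}m\mathbf 1_{\{\theta\le16\ell/\bar v\}}.$$

Multiply by $N$, take expectations and integrate over $\theta$. The three terms for class $k$ contribute at most
$$\frac1{h_k},\qquad\frac{16}{h_k},\qquad\frac{2\ell}{(1-2/m)h_k}.$$
The second bound uses (14), and the third uses Lemma A.2(iii). The final term contributes at most $16\ell|S|/(m\bar v)$. Adding Lemma A.2(ii) gives
$$\mathcal C(v)\le|S|\log|S|+\big(1+O(1/m)\big)\,\ell\sum_{k\notin S}\frac v{h_k}+O(\ell/m)\,|S|\frac v{\bar v}.$$

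Set
$$\Psi(v)=\sum_k\min\Big\{1,\frac v{\max\{h_k,v_*\}}\Big\}=|S|\frac v{\bar v}+\sum_{k\notin S}\frac v{h_k}.$$
If $v\ge v_*$, then $|S|\log|S|\le\ell|S|v/\bar v$. If $v<v_*$, then (13) gives $|S|\le2m^3$. In both cases,
$$\mathcal C(v)\le\big(1+O(1/m)\big)\,\ell\,\Psi(v)+O(m^3\log m). \tag{16}$$
This also holds at $v=\infty$, where $\Psi=N$ and $\mathcal C\le N\ell$.

**Step 5: Combining.** The function $f(x)=\mathbb E\min\{1,\Xi/\max\{x,v_*\}\}$ is non-increasing. It takes the same value at $v_1,\dots,v_{m^2}$, so the first $m$ terms of $\sum_jf(v_j)$ make up at most a fraction $1/m$ of the sum. By (13), the comparison principle and Lemma 3.3(ii),
$$\mathbb E\Psi(\Xi)=\sum_kf(h_k)\le(m+1)\sum_jf(v_j)\le\frac{(m+1)m}{m-1}\sum_{j>m}f(v_j)\le\frac{(m+1)m}{(m-1)^2}(T-1).$$
Together with (15) and (16), this yields
$$N\,\mathbb E\Delta\le(T-1)\big(\ell+O(\ell/m+m^3\log m)\big)=(T-1)\big(\ell+O(\ell^{4/5})\big).\qquad∎$$

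### A.6 Proof of Theorem 3.4(b) (Lower Bound)

By enlarging $c$, we may assume $\ell>16$. Take $\mu_k=\beta e_k\in\mathbb R^N$ with $\beta^2/2=\ell-2\ell^{3/4}$.

For every order, $Q^\perp\mu_k=\mu^{(t(k))}$. The whole margin is therefore hidden: $\gamma^\perp_{ij}=\gamma_{ij}=2\beta^2/C$. There are $N(N-C)/2$ cross-task pairs. By symmetry, $\mathbb E[q_kq_l]$ is the same for all $k\ne l$. Lemma A.2(i), with $q$ taken at $\theta=1$, gives
$$\Delta\ge\frac{\beta^2}2\cdot\frac{T-1}{N-1}\Big(1-\mathbb E\sum_kq_k^2\Big).$$

Let $\mathcal L_k=e^{\beta\xi_k-\beta^2/2}$ be the likelihood ratio of class $k$ against pure noise. Put $K=Ne^{-\ell^{3/4}}$. We have $\max_k\mathcal L_k\le K+\sum_k\mathcal L_k\mathbf 1_{\{\mathcal L_k>K\}}$. A change of measure then gives
$$\mathbb E\sum_kq_k^2\le\mathbb E\max_kq_k=\frac1N\mathbb E\max_k\mathcal L_k\le e^{-\ell^{3/4}}+\mathbb P(\beta\xi_1>\ell^{3/4})\le2e^{-\sqrt\ell/4}.$$
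Hence $\Delta\ge\frac{T-1}N\big(\ell-O(\ell^{3/4})\big)$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 4.1

**Part (a).** Let $\mathcal G=\{k:D^\perp_{k1}\le\eta\delta_k/4\}$. By Lemma A.1,
$$\mathbb E\,|\mathcal Y\setminus\mathcal G|\le\frac8\eta\sum_kg(\delta_k)\le\frac{80(T+1)}\eta\le\frac{120\,T}\eta.$$
For $k,l\in\mathcal G$, the triangle inequality through $Q^\perp\mu_1$ gives $D^\perp_{kl}\le\eta D_{kl}$. Hence $\|Q(\mu_k-\mu_l)\|^2\ge(1-\eta)D_{kl}$.

Let $\varphi$ be the standard Gaussian density. For means $x_k$, the Bayes accuracy is $N^{-1}\int\max_k\varphi(y-x_k)\,dy$. Adding coordinates of pure noise leaves it unchanged, so we may assume $p\ge N$.

The superlevel sets of the integrand are unions of congruent balls. For at most $p+3$ balls in $\mathbb R^p$, increasing the pairwise distances between centres cannot decrease the volume of the union [Bezdek and Connelly, 2002]. Therefore
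$$\int\max_{k\in\mathcal G}\varphi(y-Q\mu_k)\,dy\ge\int\max_{k\in\mathcal G}\varphi\big(y-\sqrt{1-\eta}\,\mu_k\big)\,dy.$$
The left side is at most $N(1-\mathrm{err}_Z(\mu))$. Removing one class from a maximum lowers its integral by at most one. So the right side is at least $N\big(1-\mathrm{err}(\sqrt{1-\eta}\,\mu)\big)-|\mathcal Y\setminus\mathcal G|$.

Taking expectations proves the first inequality. The second is the union bound for the nearest-mean rule.

**Part (b).** Take $\mu_k=x_ke_k$ with $x_k=\beta^{3^k}$, and let $\beta\to\infty$. Both $D_{\min}$ and $\gamma_{\min}$ diverge.

The range of $Q^\perp$ is spanned by the orthogonal vectors $\sum_{t(l)=i}e_l/x_l$, one for each task $i$. If $k$ is the smallest index in its task, then
$$\|Q\mu_k\|^2=x_k^2-\Big(\sum_{t(l)=t(k)}x_l^{-2}\Big)^{-1}\le\sum_{t(l)=t(k),\ l\ne k}\frac{x_k^4}{x_l^2}\le\frac C{x_k^2}\longrightarrow0.$$
The laws of $QX$ under these $T$ classes therefore merge in total variation. For any rule, their success probabilities sum to at most $1+o(1)$. The error is thus at least $(T-1)/N-o(1)$. ∎

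### B.2 Proof of Proposition 4.2

Suppose (S′) holds, let $k$ belong to task $i$, and let $j\ne i$. Every class of task $i$ lies within distance $2\rho_i\le\frac12\sqrt{\gamma_{ij}}$ of $\mu_k$. Every class of task $j$ lies at distance at least $\frac34\sqrt{\gamma_{ij}}$ from it. Also $\gamma_{ij}>0$, because $\rho_i>0$. The task of $k$ therefore consists of $k$ and its $C-1$ nearest classes, so the means determine the partition.

For the example, take orthonormal vectors $f_1,\dots,f_T,e_1,\dots,e_C$. Give class $a$ of task $i$ the mean $\beta^2f_i+\beta e_a$. Then $\rho_i\le\beta$ and $\gamma_{ij}=2\beta^4$, so (S′) holds for large $\beta$. As $\beta\to\infty$, both $\mathrm{err}$ and $H(Y\mid X)$ tend to zero.

However, $Qf_i=0$ for all $i$, so $QX$ is independent of $t(Y)$. It follows that $\mathrm{err}_Z\ge1-1/T$ and $H(Y\mid QX)\ge\log T$. Since $\Delta\le\log T$, we conclude that $\Delta\to\log T$. ∎
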